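# Global oracle property of the graph fused lasso for extreme value models with any shape above −1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph fused lasso groups the shape parameters of generalized Pareto distributions fitted to clustered data. Yoshida, Momoki and Kawano (2026) showed that the oracle estimator is a local minimizer of the non-convex penalized loss when the shapes exceed $-1/2$. We prove that, with high probability, the global minimizers are exactly the oracle estimators. The result covers all shapes above $-1$, exponentially many arbitrarily dependent clusters, and graphs chosen from the data. It needs no second-order condition, and its separation requirement is of optimal order. We also determine how many independent clusters can be pooled before the oracle estimator loses its centered normal limit. With $k$ exceedances per cluster, the critical number is of order $k$ for shapes above $-1/3$. It is smaller below $-1/3$, and is only $(\log k)^3$ at $-1/2$.

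## 1 INTRODUCTION

Statistical statements about rare events rest on the few observations that exceed a high threshold. The excesses are usually modeled by the generalized Pareto distribution (GPD), whose shape parameter $\gamma$ governs extrapolation. The likelihood of this model is not concave, and for $\gamma<0$ its support depends on the parameters. Local maximizers were studied by Smith (1985) and Drees et al. (2004), and by Zhou (2009, 2010) for the whole range $\gamma>-1$. Dombry et al. (2023) proved that the global maximizer is unique and consistent for one sample with $\gamma>-1/2$, under a second-order condition.

When data are recorded at many sites, or clusters, those with a common shape can be pooled. Chen et al. (2025) gave a consistent grouping algorithm for positive shapes and fewer clusters than observations. Geng et al. (2026) proved an oracle property for a local minimizer of a fusion criterion in Pareto-type regression. Yoshida, Momoki and Kawano (2026), hereafter YMK, added an adaptive graph fused lasso penalty to the GPD loss.

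The main theorem of YMK states that the oracle estimator is a strict local minimizer with probability tending to one. It assumes shapes above $-1/2$, a fixed gap between distinct shapes, and a second-order condition with negligible bias. Its proof treats the number of clusters as fixed. A revised version accounts for dependence in the limit law of a fixed group. Its oracle property is again local, and it assumes uniform convergence of the observed information. Global oracle properties are known for convex losses (Fan et al. 2014), but that theory does not cover the GPD.

We strengthen the theorem of YMK as follows. Let $J$ be the number of clusters, $k$ the smallest expected number of exceedances, and $\varepsilon$ the error of the GPD approximation. Theorem 2 identifies all global minimizers with oracle estimators, for shapes above $-1$ and gaps as small as a constant multiple of
$$\varepsilon+\sqrt{(\log J)/k}.$$
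Below $-1$ the loss is unbounded, and no method can recover the groups at a gap of smaller order.

Since the groups may now be large, we also examine the oracle estimator itself. The cluster-specific scales are incidental parameters (Neyman and Scott 1948). In regular models they cause a bias of order $1/k$ (Hahn and Newey 2004), and Giles et al. (2016) computed the bias of that order for a single GPD sample. Such expansions use moments that are infinite for $\gamma\le-1/3$. Theorem 1 gives the sign and exact order of the bias for every $\gamma>-1$.

Section 2 reviews the GPD, and Section 3 describes the estimator. Section 4 states the results, which are discussed in Section 5. Lemmas and proofs are in the Appendix.

## 2 GENERALIZED PARETO DISTRIBUTION

Let $H(u\mid\gamma)=(1+\gamma u)_+^{-1/\gamma}$, with $H(u\mid0)=e^{-u}$. We write $GP(\gamma,\xi)$ for the law with survival function $H(y/\xi\mid\gamma)$. This is the law of $\xi q_\gamma(W)$, where $q_\gamma(x)=\int_0^xe^{\gamma s}ds$ and $W$ always denotes a standard exponential variable. For $\theta=(\gamma,\xi)$ with $\gamma>-1$, the negative log-density is
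$$g(\theta;y)=\log(\xi+\gamma y)+\Lambda_\theta(y)=\log\xi+(1+\gamma)\Lambda_\theta(y),\qquad \Lambda_\theta(y)=\int_0^y\frac{ds}{\xi+\gamma s}.\tag{1}$$
We put $g=\infty$ if $\xi+\gamma y\le0$.

For a sample $y_1,\dots,y_N>0$, let $\langle\cdot\rangle$ denote the sample average and let $L(\theta)=\langle g(\theta;y)\rangle$. The function
$$\xi\,\partial_\xi L=1-(1+\gamma)\langle y/(\xi+\gamma y)\rangle$$
has a positive derivative in $\xi$ and changes sign. Hence $L(\gamma,\cdot)$ has a unique minimizer $\hat\xi(\gamma)$. By the implicit function theorem, the profile loss $p(\gamma)=L(\gamma,\hat\xi(\gamma))$ is real-analytic on $(-1,\infty)$. Rescaling the sample only adds a constant to $p$.

Let $U(t)=F^{\leftarrow}(1-1/t)$. A distribution $F$ is in the domain of attraction $\mathcal D(G_\gamma)$ if and only if, for some positive function $a$,
$$\eta(t)=\sup_{s\ge t}\ \sup_{0\le x\le2}\left|\frac{U(se^x)-U(s)}{a(s)}-q_\gamma(x)\right|\to0\qquad(t\to\infty).$$
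This is Theorem 1.1.6 of de Haan and Ferreira (2006), with uniformity in $x$ following from monotonicity. It implies the following Potter-type bound.

**Proposition 1.** *Let $X\sim F\in\mathcal D(G_\gamma)$. For every sufficiently high threshold $w$,*
$$e^{-\varepsilon}H(u\mid\gamma-\varepsilon)\le P(X-w>\xi u\mid X>w)\le e^{\varepsilon}H(u\mid\gamma+\varepsilon),\qquad u\ge0,\tag{2}$$
*where $t=1/\{1-F(w)\}$, $\xi=a(t)$, $\varepsilon=C\eta(t)$, and $C$ depends only on a bound for $|\gamma|$.*

Thus the domain of attraction condition alone gives $\varepsilon\to0$. Under the usual second-order condition with auxiliary function $A$, we have $\varepsilon=O(\sup_{s\ge t}|A(s)|)$.

## 3 METHOD

### 3.1 Clustered data

For each $j=1,\dots,J$, let $X_{1j},\dots,X_{nj}$ be i.i.d. with distribution $F_j\in\mathcal D(G_{\gamma_j})$. Given thresholds $w_j$, put
$$Y_{ij}=X_{ij}-w_j,\qquad n_j=\sum_{i=1}^nI(Y_{ij}>0),\qquad k=\min_j\mathbb En_j.$$
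For a set $\mathcal A$ of clusters, let $n_{\mathcal A}=\sum_{j\in\mathcal A}n_j$. The functions $L$ and $p$ formed from the positive excesses of cluster $j$ are denoted by $L_j$ and $p_j$.

All minimizations are over $\Theta=(-1,\Gamma]\times(0,\infty)$ for each cluster, where $\Gamma>0$ is an arbitrarily large constant. The cluster-wise estimator $\tilde\gamma_j$ minimizes $p_j$.

### 3.2 Graph fused lasso penalization

For a graph $G$ on $\{1,\dots,J\}$ with edge set $E$, the penalized loss of shapes $\boldsymbol t$ and scales $\boldsymbol s$ is
$$\ell_F(\boldsymbol t,\boldsymbol s)=\sum_{j=1}^Jn_jL_j(t_j,s_j)+\mu\sum_{(j,l)\in E}v_{j,l}|t_j-t_l|,\qquad v_{j,l}=\rho(|\tilde\gamma_j-\tilde\gamma_l|/\lambda).$$
YMK use the scale $\sigma=(1+\gamma)\xi$, which gives the same fitted models. They take $\mu=n\lambda$ in their original proof and $\mu=\lambda J^{-1}\sum_jn_j$ in the revision. We leave $\mu$ free, which covers both choices.

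## 4 ASYMPTOTIC THEORY

### 4.1 General conditions

- **(C1)** All $\gamma_j$ lie in $[\gamma_*,\gamma^*]$, where $-1<\gamma_*<\gamma^*<\Gamma$.
- **(C2)** Each cluster satisfies (2) at $w_j$, with shape $\gamma_j$, some scale $\xi_j$, and a common $\varepsilon\ge0$.
- **(C3)** If $(j,l)\in E$ and $\gamma_j\ne\gamma_l$, then $|\gamma_j-\gamma_l|\ge\delta$.
- **(C4)** The function $\rho$ is nonnegative, $\rho\ge1/2$ on $[0,a_0]$, and $\rho=0$ on $[a_1,\infty)$, where $0<a_0<a_1$.

The SCAD and MCP weights satisfy (C4). The quantities $J$, $k$, $\varepsilon$ and $\delta$ may depend on $n$.

### 4.2 Oracle estimator

Let $\mathcal A$ consist of $m$ clusters with a common, fixed shape $\gamma$, and let $\hat\gamma$ minimize $\sum_{j\in\mathcal A}n_jp_j$. Put $\tau=\max(1+\gamma,|\gamma|)$. Let $b_N(\gamma)$ be the expectation of $p'(\gamma)$ for $N$ independent $GP(\gamma,1)$ observations. Define the following rates.

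| Shape | Bias order $\beta_k$ | Critical size $m_k^*=1/(k\beta_k^2)$ |
|---|---|---|
| $\gamma>-1/3$ | $k^{-1}$ | $k$ |
| $\gamma=-1/3$ | $k^{-1}\log k$ | $k/(\log k)^2$ |
| $-1/2<\gamma<-1/3$ | $k^{(1+\gamma)/(2\gamma)}$ | $k^{-2-1/\gamma}$ |
| $\gamma=-1/2$ | $k^{-1/2}(\log k)^{-3/2}$ | $(\log k)^3$ |
| $-1<\gamma<-1/2$ | $k^{\gamma}$ | $k^{-1-2\gamma}$ |

**Theorem 1.** *Assume (C1) and (C2), let the clusters in $\mathcal A$ be independent, and condition on their counts $n_j$. Suppose that $k\to\infty$ and $n_{\mathcal A}^{1/2}\varepsilon\to0$, and that $k/M\le n_j\le Mk$ and $m\le k^M$ for a constant $M$. Then*
$$Z_n=-\tau n_{\mathcal A}^{-1/2}\sum_{j\in\mathcal A}n_j\{p_j'(\gamma)-b_{n_j}(\gamma)\}\xrightarrow{D}N(0,1),$$
*and*
$$\hat\gamma-\gamma=\{1+o_P(1)\}\big(\tau n_{\mathcal A}^{-1/2}Z_n-\tau^2\bar b\big),\qquad \bar b=\frac1{n_{\mathcal A}}\sum_{j\in\mathcal A}n_jb_{n_j}(\gamma).\tag{3}$$
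*For large $k$, $\bar b$ is positive and of exact order $\beta_k$. If $\gamma>-1/3$, then $\bar b\sim m/\{(1+3\gamma)n_{\mathcal A}\}$. In all cases,*
$$n_{\mathcal A}^{1/2}(\hat\gamma-\gamma)\xrightarrow{D}N(0,\tau^2)\quad\text{if and only if}\quad m=o(m_k^*).$$

The bias is present even for exact GPD data, and it makes the tail appear too light. Once $m$ exceeds $m_k^*$, further pooling does not improve the order of the error. For $\gamma=-0.4$, this happens at $m\asymp\sqrt k$.

A hypothesized value of $\gamma$ can still be tested with $Z_n$, because $b_N(\gamma)$ can be simulated. This is the centering of the profile score proposed by McCullagh and Tibshirani (1990).

### 4.3 Graph fused lasso estimator

Delete from $G$ the edges joining unequal shapes, and call the resulting connected components *blocks*. These are the sets $\mathcal B_{k,\ell}$ of YMK. An *oracle estimator* is a global minimizer of $\sum_jn_jL_j$ subject to the shapes being constant on each block. For a block $\mathcal B$ with at least two clusters, let $e(\mathcal B)\ge1$ be the smallest number of edges whose removal disconnects it.

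**Theorem 2.** *Assume (C1) and (C2), with arbitrary dependence between clusters. There are $c,C>0$, depending only on $\gamma_*,\gamma^*,\Gamma$, with the following property. For each positive $r\in[2\varepsilon,c]$, there is an event of probability at least*
$$1-CJ\exp(-ckr^2)$$
*on which (i)–(iii) hold simultaneously for all $G,\rho,\lambda,\mu$ satisfying (C3), (C4) and*
$$a_0\lambda\ge Cr,\qquad \delta\ge a_1\lambda+Cr,\qquad \mu\ge Cr\max_{|\mathcal B|\ge2}\frac{n_{\mathcal B}}{e(\mathcal B)}.\tag{4}$$

*(i) The loss $\ell_F$ attains its minimum, and its global minimizers are exactly the oracle estimators. They are finite in number, so each is also a strict local minimizer.*

*(ii) Every global minimizer satisfies $\max_j|\hat\gamma_j-\gamma_j|\le Cr$. For $(j,l)\in E$, it has $\hat\gamma_j=\hat\gamma_l$ if and only if $\gamma_j=\gamma_l$.*

*(iii) The global minimizer is unique if $r^2\max_{\mathcal B}n_{\mathcal B}\le ck$.*

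Suppose first that $J$ and $\delta$ are fixed, as in YMK. For either of their choices of $\mu$, conclusions (i) and (ii) hold with probability tending to one whenever $\lambda\to0$ and $\lambda/(\varepsilon+k^{-1/2})\to\infty$. To see this, take $r$ to be a small multiple of $\lambda$. By Proposition 1, such a $\lambda$ exists as soon as the thresholds approach the upper endpoints and $k\to\infty$.

If $J\to\infty$ with $\log J=o(k)$ and $\varepsilon\to0$, take $r$ to be a large multiple of $\varepsilon+\sqrt{(\log J)/k}$. A gap of order $r$ then suffices on every graph, provided that $\mu$ is large enough. The event in the theorem does not involve $G$, $\lambda$ or $\mu$. These may therefore be chosen from the data, subject to (4), as the graph is in the rainfall analysis of YMK.

The order of the gap cannot be improved.

**Proposition 2.** *Let $J\ge2$ and let $G$ have no isolated vertex. Suppose that $0<\delta\le c\min\{1,\varepsilon+\sqrt{(\log J)/k}\}$ for a sufficiently small $c=c(\gamma_*,\gamma^*)$. Then every estimator of the blocks is wrong with probability at least $1/4$ under some model with independent clusters satisfying (C1)–(C3).*

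## 5 DISCUSSION

The graph fused lasso reproduces the oracle estimator globally, including in the range $-1<\gamma\le-1/2$ where the Fisher information is infinite. Correct grouping does not by itself justify the usual confidence intervals. For independent clusters, these also require groups much smaller than $m_k^*$.

Some questions remain open. The constants in Theorem 2 are not explicit, and we have not shown that BIC selects tuning parameters satisfying (4). We use the upper bound $\Gamma$, which the one-sample result of Dombry et al. (2023) does not need. Finally, Theorem 1 does not cover growing groups of dependent clusters.

## APPENDIX

Constants $c,C>0$ may change from line to line and depend only on $\gamma_*,\gamma^*,\Gamma$. In Lemma 5 and the proof of Theorem 1, they may also depend on $\gamma$ and $M$.

We use two standard inequalities. Bernstein's inequality states that if i.i.d. variables satisfy $\mathbb E|X|^d\le d!\,vh^{d-2}/2$ for all integers $d\ge2$, then
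$$P(|\langle X\rangle-\mathbb EX|\ge x)\le2\exp\{-Nx^2/(2v+2hx)\}$$
(Boucheron et al. 2013, Section 2.8). The Dvoretzky–Kiefer–Wolfowitz inequality states that the Kolmogorov distance between an empirical law and its population law exceeds $x$ with probability at most $2e^{-2Nx^2}$ (Massart 1990).

Since $\Lambda_\theta$ is homogeneous of degree $-1$ in $\theta$, (1) gives $\theta^\top\nabla g=1-\Lambda_\theta$. Hence
$$L(\theta)=\log\xi+(1+\gamma)\{1-\theta^\top\nabla L(\theta)\},\qquad \gamma p'(\gamma)=1-\langle\Lambda_{(\gamma,\hat\xi(\gamma))}(y)\rangle.\tag{A1}$$

The first lemma gives bounds that do not depend on the observation.

**Lemma 1.** *Let $\gamma>-1$ and $g(\theta;y)<\infty$.*

*(a) For $d\in\mathbb R^2$, we have $d^\top\nabla^2g(\theta;y)d\ge-d_1^2/(1+\gamma)^2-d_2^2/\xi^2$.*

*(b) For $\gamma'>\gamma$, we have $g(\gamma',\xi;y)-g(\gamma,\xi;y)\le(\gamma'-\gamma)/\min(1,1+\gamma')$. The same bound holds for $p(\gamma')-p(\gamma)$.*

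*Proof.* (a) Regard $\varphi=(d_2+d_1s)/(\xi+\gamma s)$ as a function of $x=\Lambda_\theta(s)$. Then $\varphi(0)=d_2/\xi$ and $\varphi'=d_1-\gamma\varphi$, so $\varphi$ is monotone. Differentiating (1) twice shows that the quadratic form equals $\Psi(\Lambda_\theta(y))$, where
$$\Psi(x)=2\int_0^x\varphi^2-\varphi(x)^2.\tag{A2}$$
We may assume $d_1\ge0$. The derivative $\Psi'=2\varphi\{(1+\gamma)\varphi-d_1\}$ is negative only on the interval where $0<\varphi<d_1/(1+\gamma)$. There $\varphi$ increases and $\Psi'\ge-(\varphi^2)'$. Thus $\Psi\ge\Psi(0)-d_1^2/(1+\gamma)^2$.

(b) By (1), the difference equals
$$(\gamma'-\gamma)\int_0^{y/\xi}\frac{1-s}{(1+\gamma s)(1+\gamma's)}\,ds.$$
Discard $s>1$ and use $1-s\le1+\gamma s$. For the profile, take $\xi=\hat\xi(\gamma)$. ∎

**Lemma 2.** *There are $R_0,\eta_0,\kappa,c_0>0$, with $R_0<\min(1,1+\gamma_*,\Gamma-\gamma^*)$, such that the following holds. Let $\gamma_0\in[\gamma_*,\gamma^*]$, and let the empirical law of a sample be within Kolmogorov distance $\eta_0$ of $GP(\gamma_0,1)$. Then*
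$$\mathcal S=\{\theta\in\Theta:L(\theta)\le1+\gamma_0+\kappa\}$$
*is a compact convex subset of the ball of radius $R_0$ about $\theta_0=(\gamma_0,1)$. On $\mathcal S$, the eigenvalues of $\nabla^2L$ are at least $c_0$.*

*Proof.* Both steps below argue by contradiction along a sequence of samples whose Kolmogorov distances tend to zero. Passing to a subsequence, we may assume that the true shapes converge to some $\gamma_0$. We represent the empirical laws by variables $Y_l$ converging almost surely to $Y\sim GP(\gamma_0,1)$.

*Step 1.* We show that the Hessian bound holds at all points of some fixed ball at which $L$ is finite. Otherwise there are such points $\theta_l\to\theta_0$ and unit vectors $d_l\to d$ with
$$\limsup_l\mathbb E\,d_l^\top\nabla^2g(\theta_l;Y_l)d_l\le0.$$
By Lemma 1(a), Fatou's lemma applies and gives $\mathbb E\Psi(W)\le0$, with $\Psi$ formed at $(\theta_0,d)$.

If $\mathbb E\varphi(W)^2<\infty$, then (A2) and Fubini's theorem give $\mathbb E\Psi(W)=\mathbb E\varphi(W)^2>0$. If not, then $\gamma_0\le-1/2$ and $\varphi(x)$ is asymptotic to a nonzero multiple of $e^{|\gamma_0|x}$. In that case $\Psi\sim(1/|\gamma_0|-1)\varphi^2$, so $\mathbb E\Psi(W)=\infty$. Both cases are contradictions.

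*Step 2.* Following Wald (1949), we show that $\mathcal S$ lies in the open ball when $\kappa$ and $\eta_0$ are small. Otherwise there are $\theta_l=(\gamma_l,\xi_l)$, bounded away from $\theta_0$, with $\limsup\mathbb Eg(\theta_l;Y_l)\le1+\gamma_0$. Since $g\ge\log\xi$, the $\xi_l$ are bounded above.

For $s\ge1$, the ratio $(1+\gamma)/(1+\gamma s)$ is nonincreasing in $\gamma$. Hence, for $y>y_0\ge\xi$,
$$g(\theta;y)\ge\log\xi+\int_1^{y_0/\xi}\frac{1+\Gamma}{1+\Gamma s}\,ds.$$
Choosing $y_0$ with $(1+1/\Gamma)P(Y>y_0)>1$ shows that the $\xi_l$ are bounded away from zero.

Thus a subsequence converges to some $\theta\ne\theta_0$ in $[-1,\Gamma]\times(0,\infty)$, where shape $-1$ means the uniform law. Fatou's lemma gives $\mathbb Eg(\theta;Y)\le1+\gamma_0=\mathbb Eg(\theta_0;Y)$. This contradicts the positivity of the Kullback–Leibler divergence.

Finally, $\{L<\infty\}$ is convex, and $L$ is continuous on the closed ball as an extended-real function. Hence $\mathcal S$ is convex and compact. ∎

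The true parameter need not have finite loss under (2). We therefore look for a nearly stationary point at a slightly larger shape.

**Lemma 3.** *Let $y_1,\dots,y_N$ be i.i.d. excesses satisfying (2) with shape $\gamma_0\in[\gamma_*,\gamma^*]$ and scale $1$. Let $r>0$ and $2\varepsilon\le r\le c$. With probability at least $1-Ce^{-cNr^2}$, there is a point $\theta^+=(\gamma_0+r,\xi^+)$ of finite loss with $|\xi^+-1|\le Cr$ and $\|\nabla L(\theta^+)\|\le Cr$.*

*Proof.* Put $\gamma=\gamma_0+r$. For continuous nondecreasing $f$ with $f(0)=0$, integrating (2) gives
$$e^{-r}\,\mathbb Ef(q_{\gamma-2r}(W))\le\mathbb Ef(y)\le e^r\,\mathbb Ef(q_{\gamma-r/2}(W)).\tag{A3}$$

*Case $\gamma\ge-1/4$.* Take $\xi^+=1$. Then $\nabla g=(f_1-f_2,\ 1-(1+\gamma)f_1)$, where
$$f_1(y)=\frac y{1+\gamma y},\qquad f_2(y)=\int_0^y\frac{s\,ds}{(1+\gamma s)^2}.$$
Both functions increase and have mean $1/(1+\gamma)$ under $GP(\gamma,1)$.

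Let $\gamma'\in[\gamma-2r,\gamma]$, so that $\gamma'\ge-1/3$. At $y=q_{\gamma'}(x)$ we have $1+\gamma y\ge e^{\gamma'x}$, $\Lambda_{(\gamma,1)}(y)\le x$ and $0\le\partial y/\partial\gamma'\le xy$. It follows that
$$f_1\le xe^{x/3},\qquad f_2\le xf_1,\qquad \partial(f_1+f_2)/\partial\gamma'\le(x^2+x^3)e^{2x/3}.$$
The last bound is integrable against $e^{-x}$. Hence (A3) gives $\mathbb Ef_i(y)=1/(1+\gamma)+O(r)$.

For $\gamma'=\gamma-r/2$ we also have $f_1\le2/r$, because $1+\gamma'y>0$. Thus, for $d\ge2$,
$$\mathbb Ef_i(y)^d\le e^r(2/r)^{d-2}\,\mathbb E\{(1+W)^{d+2}e^{2W/3}\}\le Cd!\,(C/r)^{d-2}.$$
Bernstein's inequality with deviation $r$ completes this case.

*Case $\gamma=-\alpha<-1/4$.* Take $\xi^+=\hat\xi(\gamma)$. Put $z=\alpha y$, which is less than $1$ almost surely, and $Z=1-e^{-\alpha W}$. Then (A3) implies
$$e^{-r}\,\mathbb Ef(Z/(1+8r))\le\mathbb Ef(z)\le e^r\,\mathbb Ef(Z).\tag{A4}$$
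Let $h_t(z)=z/(1+t-z)$ and $m_d(t)=\mathbb Eh_t(Z)^d$. The scale equation is
$$\langle z/(\xi^+-z)\rangle=\alpha/(1-\alpha)=m_1(0).$$

For $0<t\le1/2$ we have $m_2(t)\ge c$, and we claim that
$$tm_2(t)\le m_1(0)-m_1(t)\le Ctm_2(t).\tag{A5}$$
Indeed, $(h_0-h_t)/t=z/\{(1-z)(1+t-z)\}\ge h_t^2$. On $\{1-z\ge t\}$ this ratio is at most $4h_t^2+4$. Its expectation over $\{1-Z<t\}$ is at most $t^{1/\alpha-2}/(1-\alpha)$, while the same event gives $m_2(t)\ge t^{1/\alpha-2}/16$. This proves (A5).

Take $t=K_1r$ with $K_1\ge16$ large. By (A4) and (A5),
$$\mathbb Eh_t(z)\le m_1(0)-tm_2(t)/2.$$
Moreover, $h_t(Z/(1+8r))\ge h_{2t}(Z)\ge h_t(Z)/2$. Hence $\mathbb Eh_t(z)\ge m_1(0)-Ctm_2(t)$ and $\mathbb Eh_t(z)^2\ge m_2(t)/8$. For a large constant $K_2$, the function $f=h_t+K_2th_t^2$ therefore satisfies
$$\mathbb Ef(z)\ge m_1(0)+tm_2(t).$$

Both $h_t(z)$ and $f(z)$ are bounded by $C/t$ and have second moments at most $Cm_2(t)$. Bernstein's inequality gives $\langle h_t\rangle<m_1(0)<\langle f\rangle$ with the required probability. The first inequality forces $\xi^+<1+t$. The second forces $\xi^+>1+t-K_2t$, since otherwise $z/(\xi^+-z)\ge f(z)$ at every observation. Thus $|\xi^+-1|\le Cr$.

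Let $B(\xi)=-\langle\log(1-z/\xi)\rangle$. For $\xi\ge\xi^+$ we have $|\xi B'(\xi)|\le m_1(0)$, so $B(\xi^+)=B(1+t)+O(r)$. Likewise, $-\mathbb E\log(1-Z/\xi)$ is Lipschitz on $[1,\infty)$ and equals $\alpha$ at $\xi=1$. By (A4), the summands of $B(1+t)$ have mean $\alpha+O(r)$ and $d$th moment at most $e^rd!$. Bernstein's inequality now gives $B(\xi^+)=\alpha+O(r)$. By (A1), $\nabla L(\theta^+)=(\{B(\xi^+)-\alpha\}/\alpha^2,\,0)=O(r)$. ∎

**Lemma 4.** *In the setting of Lemma 3, the following hold with probability at least $1-Ce^{-cNr^2}$. The profile $p$ has a unique minimizer $\tilde\gamma$ on $(-1,\Gamma]$, and $|\tilde\gamma-\gamma_0|\le C_1r$ for a constant $C_1$. Put $D=p-p(\tilde\gamma)$ and $\gamma^+=\gamma_0+C_1r$. There is an interval $\mathcal T\subset[\gamma_0-R_0,\gamma_0+R_0]$ such that, on $(-1,\Gamma]$:*

*(a) $D$ is strictly convex on $\mathcal T$, $D\ge\kappa/2$ outside $\mathcal T$, and $D(t)\ge c(t-\tilde\gamma)^2$ everywhere;*

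*(b) $D(\gamma^+)\le Cr^2$, and $D(t)>D(\gamma^+)$ for $t>\gamma^+$;*

*(c) $D(t')-D(t)\le Cr(t'-t)$ whenever $t\in\mathcal T$ and $t\le t'\le\gamma^+$.*

*Proof.* For small $\varepsilon$, the excess law is within $\eta_0/2$ of $GP(\gamma_0,1)$. Thus Lemma 2 applies except with probability $2e^{-N\eta_0^2/2}$. By Lemma 3 and (A1),
$$L(\theta^+)=1+\gamma_0+O(r)\le1+\gamma_0+\kappa/2.$$
Hence $\theta^+\in\mathcal S$, and $L$ has a unique global minimizer $\tilde\theta$. Strong convexity gives $\|\tilde\theta-\theta^+\|\le\|\nabla L(\theta^+)\|/c_0\le Cr$ and $L(\theta^+)-L(\tilde\theta)\le Cr^2$.

Let $\mathcal T=\{p\le1+\gamma_0+\kappa\}$, the projection of $\mathcal S$ on the shape axis. Partial minimization preserves strong convexity, which proves (a).

Repeat the argument with $(C_1+1)r$ in place of $r$. This gives $\gamma^++r\in\mathcal T$ and $D(\gamma^++r)\le Cr^2$. Since $\tilde\gamma\le\gamma^+$, part (b) follows. By convexity, each slope in (c) is at most $D(\gamma^++r)/r\le Cr$. ∎

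Suppose that Lemma 4 holds for every cluster in a set $\mathcal A$ with common shape $\gamma_0$. Then
$$\sum_{j\in\mathcal A}n_jD_j(\gamma^+)\le Cr^2n_{\mathcal A},\qquad \sum_{j\in\mathcal A}n_jD_j(t)\ge cn_{\mathcal A}(|t-\gamma_0|-C_1r)_+^2.\tag{A6}$$
So the pooled loss attains its minimum, and all its minimizers are within $Cr$ of $\gamma_0$. They are finite in number because the pooled loss is analytic and nonconstant.

**Lemma 5.** *Fix $\gamma>-1$ and let $y_i=q_\gamma(W_i)$ be i.i.d. Then $\sqrt N\{p'(\gamma)-b_N(\gamma)\}\xrightarrow{D}N(0,\tau^{-2})$, with uniformly integrable squares. For large $N$, $b_N(\gamma)$ is positive and of exact order $\beta_N$. If $\gamma>-1/3$, then $Nb_N(\gamma)\to1/(1+3\gamma)$.*

*Proof.* For $\gamma=0$, we have $p'(0)=1-\langle y^2\rangle/(2\langle y\rangle^2)$. The vector $(y_i/\sum_ly_l)_i$ is uniform on the simplex. Its moments give
$$b_N(0)=\frac1{N+1},\qquad \operatorname{Var}p'(0)=\frac{N^2(N-1)}{(N+1)^2(N+2)(N+3)}.$$
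The delta method gives the standard normal limit, and convergence of the variances gives uniform integrability. From now on, let $\gamma\ne0$.

*Step 1: an exact representation.* Put $\hat\xi=\hat\xi(\gamma)$, $T=-\log\hat\xi$ and $\Phi(t)=N\{L(\gamma,\hat\xi e^t)-L(\gamma,\hat\xi)\}$. Since $L(\gamma,1)=(1+\gamma)\langle W\rangle$, (A1) gives
$$p'(\gamma)=\frac{1-\langle W\rangle}{\gamma}+\frac{\Phi(T)/N-T}{\gamma(1+\gamma)}.\tag{A7}$$

The function $\Phi$ is convex, has minimum $\Phi(0)=0$, and depends only on the configuration $\mathcal C=(y_i/\hat\xi)_i$. In a location model with density $f$, an equivariant estimator has error density proportional to $\prod_if(c_i+\cdot)$, given the residuals $c_i$ (Fisher 1934; Pitman 1939). Applied to $\log y_i$, this shows that $T$ has conditional density $\pi\propto e^{-\Phi}$ given $\mathcal C$. As $\Phi(t)/2\ge\Phi(t/2)$, we obtain
$$\mathbb Ee^{\Phi(T)/2}\le2.\tag{A8}$$

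Let $g_d$ be the $d$th derivative of $t\mapsto g(\gamma,e^t;y)$ at zero. With $V=e^{-\gamma W}$,
$$g_1=1-(1+1/\gamma)(1-V),\qquad g_2=(1+1/\gamma)V(1-V),\qquad g_3=g_2(1-2V).$$
For $\gamma>-1/2$, direct integration gives
$$\mathbb Eg_1=0,\qquad \mathbb Eg_1^2=\mathbb Eg_2=I:=\frac1{1+2\gamma},\qquad \mathbb E\{(1-W)g_1\}=\frac1{1+\gamma}.$$
For $\gamma>-1/3$, it also gives $\mathbb Eg_1g_2=\mathbb Eg_3=(\gamma-1)/\{(1+2\gamma)(1+3\gamma)\}$.

It suffices to prove the following three statements.

1. $\sqrt NT$ is bounded in $L^4$. It tends to zero in probability if $\gamma\le-1/2$, and equals $\sqrt N\langle g_1\rangle/I+o_P(1)$ otherwise.
2. If $\gamma>-1/3$, then $\Phi(T)\xrightarrow{D}\chi_1^2/2$ and $N\mathbb ET\to-\mathbb Eg_3/(2I^2)$.
3. If $\gamma\le-1/3$, then $\mathbb ET$ is positive and of exact order $\beta_N$.

Indeed, statement 1 with (A7) and (A8) gives bounded fourth moments and a normal limit. Its variance is $\gamma^{-2}$ for $\gamma\le-1/2$, and $\gamma^{-2}\{1-(1+2\gamma)/(1+\gamma)^2\}=(1+\gamma)^{-2}$ otherwise. Statement 2 gives
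$$Nb_N(\gamma)\to\frac{1+\mathbb Eg_3/I^2}{2\gamma(1+\gamma)}=\frac1{1+3\gamma}.$$
Statement 3 gives the remaining bias orders, because $N\beta_N\to\infty$ and $\gamma(1+\gamma)<0$ in that range.

*Step 2: positive shapes.* The Hellinger affinity between $GP(\gamma,1)$ and $GP(\gamma,e^t)$ is at most $\exp\{-c\min(t^2,|t|)\}$. This holds because their total variation distance is at least $c\min(|t|,1)$ and the density of $\log y$ has exponential tails. By convexity, $|T|\ge t$ implies that the likelihood at scale $e^t$ or $e^{-t}$ is at least that at scale $1$. Markov's inequality for the square root of the likelihood ratio gives
$$P(|T|\ge t)\le2\exp\{-cN\min(t^2,t)\}.$$
Thus all moments of $\sqrt NT$ are bounded.

The first four derivatives of $g(\gamma,e^t;y)$ in $t$ are uniformly bounded. Expanding the scale equation gives
$$IT=\langle g_1\rangle-T\langle g_2-I\rangle+T^2\langle g_3\rangle/2+O(|T|^3).$$
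This proves statement 1. Taking expectations gives $N\mathbb ET\to(-\mathbb Eg_1g_2+\mathbb Eg_3/2)/I^2$. Also $\Phi(T)=NIT^2/2+o_P(1)$, so statement 2 follows.

*Step 3: negative shapes, reduction to independent variables.* Let $\gamma=-\alpha<0$, and define
$$U_i=e^{-\alpha W_i},\quad V_i(t)=\frac1{1-\alpha y_ie^{-t}/\hat\xi},\quad S_d(t)=\sum_iV_i(t)^d,\quad \Delta(t)=\frac{S_3(t)}{S_2(t)^2}.$$
Then $V_i(T)=1/U_i$. We omit the argument when $t=0$, and put $\varsigma=S_2^{-1/2}\le1/V_{\max}$. On the domain of $\Phi$, with $V_i$ evaluated at the same argument,
$$\Phi''=(1/\alpha-1)\sum_iV_i(V_i-1),\qquad -\Phi'''=(1/\alpha-1)\sum_iV_i(V_i-1)(2V_i-1)>0.$$

At $t=0$, the scale equation reads $\langle V\rangle=1/(1-\alpha)$. Since $\langle V^{d+1}\rangle\ge\langle V^d\rangle\langle V\rangle$, we get $\Phi''(0)\asymp S_2$ and $-\Phi'''(0)\asymp S_3$. Next,
$$1/V_i(t)=1/V_i+(1-1/V_i)(1-e^{-t}).\tag{A9}$$
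Hence $V_i(t)\asymp V_i$ and $V_i(t)-1\asymp V_i-1$ for $|t|\le c/V_{\max}$. In that range, $\Phi''(t)\asymp S_2$, $-\Phi'''(t)\asymp S_3$ and $\Delta(t)\asymp\Delta(0)$. Convexity of $\Phi$ now yields
$$\pi(t)\ge c/\varsigma\quad(|t|\le c\varsigma),\qquad \pi(t)\le C\varsigma^{-1}e^{-c|t|/\varsigma}\quad(t\in\mathbb R).\tag{A10}$$

For $t>0$, put $\psi(t)=\Phi(-t)-\Phi(t)$. It lies in $[0,\infty]$ because $\Phi'''<0$. For $t\le c/V_{\max}$ we have $\psi(t)\asymp S_3t^3$, and for larger $t$ we have $S_3t^3\ge c$. Therefore $1-e^{-\psi(t)}\le CS_3t^3$ for all $t>0$. A matching lower bound holds for $t\le c\varsigma$, since $S_3\varsigma^3\le1$. By (A10),
$$\mathbb E(T\mid\mathcal C)=\int_0^\infty t\{1-e^{-\psi(t)}\}\pi(t)\,dt\asymp S_3\varsigma^4=\Delta(0).\tag{A11}$$

For $|t|>c/V_{\max}$ in the domain of $\Phi$, (A9) gives
$$\Delta(t)\le S_2(t)^{-1/2}\le1/V_{\max}+|t|\le CS_3t^4.$$
Thus (A10) also gives $\mathbb E\{\Delta(T)\mid\mathcal C\}\asymp\Delta(0)$ and $\mathbb E(T^4\mid\mathcal C)\le C\varsigma^4\le C\mathbb E\{S_2(T)^{-2}\mid\mathcal C\}$. Taking expectations,
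$$\mathbb ET\asymp\mathbb E\frac{\sum_iU_i^{-3}}{(\sum_iU_i^{-2})^2}=N\,\mathbb E\omega(\zeta),\qquad \mathbb ET^4\le C\,\mathbb E\zeta^4,\tag{A12}$$
where
$$\zeta=\Big(\sum_{i\ge2}U_i^{-2}\Big)^{-1/2},\qquad \omega(x)=\frac1\alpha\int_0^1\frac{u^{1/\alpha}\,du}{(1+u^2/x^2)^2}.$$

*Step 4: evaluation of (A12).* Let $s$ be $N^{-1/2}$, $(N\log N)^{-1/2}$ or $N^{-\alpha}$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. These are the classical endpoint rates (Smith 1985).

We have $NP(U_1<s/4)\le1/4$ and $N\mathbb E(U_1^{-2};U_1\ge s/4)\le Cs^{-2}$. Markov's inequality therefore gives $P(\zeta\ge cs)\ge1/2$.

We also have $\mathbb E\zeta^4\le Cs^4$. For $\alpha<1/2$, use $\zeta^{-2}\ge N-1$. For $\alpha>1/2$, use $P(\zeta>x)\le P(\min_{i\ge2}U_i>x)\le e^{-(N-1)x^{1/\alpha}}$. For $\alpha=1/2$, the variables $\min(U_i^{-2},\sqrt N)$ have mean $1+\frac12\log N$. Chernoff's bound gives $\zeta^{-2}\ge cN\log N$ except with probability $e^{-c\sqrt N}$, and always $\zeta\le1$.

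Since $\omega$ increases and $\omega(x)/x^4$ decreases, these two facts imply $\mathbb E\omega(\zeta)\asymp\omega(s)$. Now $\omega(s)\asymp s^{1+1/\alpha}$ for $\alpha>1/3$, and $\omega(s)\asymp s^4\log(1/s)$ for $\alpha=1/3$. This proves statement 3. The bound $\mathbb ET^4\le Cs^4$ proves statement 1, apart from the expansion for $\alpha<1/2$.

Let $\alpha<1/2$. Then $N^{-1/2}/\min_iU_i\xrightarrow{P}0$, so $V_i(t)U_i\to1$ in probability, uniformly in $i$ and on bounded ranges of $\sqrt Nt$. On such ranges $\Phi''/N\to I$. This gives the expansion of $T$ and the limit of $\Phi(T)$.

If $\alpha<1/3$, then also $\Phi'''/N\to\mathbb Eg_3<0$ on these ranges. Hence $\psi(t)\sim-N\mathbb Eg_3\,t^3/3$, and the conditional density of $\sqrt NT$ tends to that of $N(0,1/I)$. Dominated convergence in (A11), justified by (A10), gives
$$N\mathbb E(T\mid\mathcal C)\xrightarrow{P}-\mathbb Eg_3/(2I^2).$$
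Finally, $0\le N\mathbb E(T\mid\mathcal C)\le C\,\mathbb E\{N\Delta(T)\mid\mathcal C\}\le C\,\mathbb E(\langle U^{-3}\rangle\mid\mathcal C)$. The right side is bounded in $L^d$ for $1<d<1/(3\alpha)$. So the expectations converge, which proves statement 2. ∎

**Proof of Theorem 1.** Normalize $\xi_j=1$ and put $r=k^{-1/2}\log k$, so that $\varepsilon=o(r)$. By Lemma 4, a union bound and (A6), $\hat\gamma$ exists and is within $Cr$ of $\gamma$ with probability tending to one.

Represent each excess as $y=Q_j(W)$ by the quantile transform, and put $y^*=q_\gamma(W)$. Stars will refer to these exact GPD samples. By (C2),
$$q_{\gamma-\varepsilon}((x-\varepsilon)_+)\le Q_j(x)\le q_{\gamma+\varepsilon}(x+\varepsilon).\tag{A13}$$
We show that
$$\max_j|p_j'(\gamma)-p_j^{*\prime}(\gamma)|=O_P(\varepsilon),\qquad \sum_j\frac{n_j}{n_{\mathcal A}}\sup_{|t-\gamma|\le Cr}|p_j''(t)-\tau^{-2}|\xrightarrow{P}0.\tag{A14}$$

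*Case $\gamma<0$.* Here (A13) gives $|y-y^*|\le C\varepsilon$. For a shape $-\alpha$ near $\gamma$ and any sample, put
$$u=\hat\xi(-\alpha)/\alpha,\qquad V_i=u/(u-y_i),\qquad K=\langle V(V-1)\rangle.$$
As before, $\langle V\rangle=1/(1-\alpha)$, $K\ge\alpha\langle V^2\rangle\ge\alpha$, and $p'=(\langle\log V\rangle-\alpha)/\alpha^2$. Differentiating along a path in $(\alpha,y)$, with derivatives denoted by dots, gives
$$K\frac{\dot u}u=\frac{\langle V^2\dot y\rangle}u-\frac{\dot\alpha}{(1-\alpha)^2},\qquad \Big\langle\frac{\dot V}V\Big\rangle=\frac{\langle V\dot y\rangle}u-\frac\alpha{1-\alpha}\frac{\dot u}u.$$

With probability tending to one, every cluster has an observation $y^*\ge1/2$. Then $u\ge1/4$ on the segments from $(|\gamma|,y^*)$ to $(\alpha,y)$. On these segments, $\log u$ and $p'$ are therefore Lipschitz in the maximum norm. This proves the first part of (A14).

Taking $\dot y=0$ and $\dot\alpha=-1$ gives
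$$p''=\frac1{\alpha^2}\left\{1-\frac{\alpha}{(1-\alpha)^3K}\right\}+\frac{2p'}\alpha.$$
This is bounded by a constant, since $0\le\langle\log V\rangle\le\log\langle V\rangle$.

For any one cluster, Lemma 5 and statement 1 in its proof, combined with the Lipschitz bounds, give $p'=o_P(1)$ and $1/V_i=e^{\gamma W_i}+O_P(r)$. These hold uniformly in $i$ and in $|\alpha+\gamma|\le Cr$. If $\gamma>-1/2$, then $r/\min_ie^{\gamma W_i}\xrightarrow{P}0$, so $K\xrightarrow{P}|\gamma|/\{(1+\gamma)(1+2\gamma)\}$. If $\gamma\le-1/2$, then $K\xrightarrow{P}\infty$, because $\mathbb E(e^{\gamma W}+x)^{-2}\to\infty$ as $x\downarrow0$.

In both cases $p''\xrightarrow{P}\tau^{-2}$ uniformly in the shape, with probability bounds that do not depend on $j$. Bounded convergence and Markov's inequality give the second part of (A14).

*Case $\gamma\ge0$.* With probability tending to one, all the $W$'s are at most $\log^2k$. Then (A13) gives $|y-y^*|\le C\varepsilon(1+W)(1+y^*)$. Consider $\theta=(t,\xi)$ with $|t-\gamma|\le Cr$ and $\xi\in[1/2,2]$. Over the range of the data, $\xi+ts\asymp1+\gamma s$.

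By (1), the $\theta$-derivatives of $g$ of orders one to three at $y^*$ are bounded by $C(1+W)^4$. Between $y$ and $y^*$, the first two $\theta$-derivatives of $\partial_yg=(1+t)/(\xi+ty)$ are bounded by $C(1+W)^3/(1+y^*)$. Thus the gradients and Hessians of $L_j$ and $L_j^*$ differ by at most $C\varepsilon\langle(1+W)^4\rangle$.

These envelopes have moments of all orders, and $m\le k^M$. By Markov's inequality for a high moment of each average, the following hold for all $j$ with probability tending to one. First, $\langle(1+W)^4\rangle\le C$. Second, $\nabla L_j^*(\gamma,1)$ and $\nabla^2L_j^*(\gamma,1)$ are within $k^{-1/4}$ of zero and of the information matrix
$$\frac1{(1+\gamma)(1+2\gamma)}\begin{pmatrix}2&1\\1&1+\gamma\end{pmatrix},$$
respectively. As $\xi\partial_\xi L_j$ increases in $\xi$, it follows that $\hat\xi_j(t)\to1$ uniformly and $|\hat\xi_j(\gamma)-\hat\xi_j^*(\gamma)|\le C\varepsilon$. Now (A14) follows from $p'=L_\gamma$ and $p''=L_{\gamma\gamma}-L_{\gamma\xi}^2/L_{\xi\xi}$.

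*Conclusion.* By (A14) and $n_{\mathcal A}^{1/2}\varepsilon\to0$, we have $Z_n=Z_n^*+o_P(1)$. Lemma 5 gives $Z_n^*\xrightarrow{D}N(0,1)$. This is immediate along subsequences with bounded $m$, and follows from Lindeberg's theorem when $m\to\infty$.

Applying the mean value theorem to $\sum_jn_jp_j'(\hat\gamma)=0$ and using (A14) gives (3). The claims about $\bar b$ follow from Lemma 5. Finally, $n_{\mathcal A}^{1/2}\bar b\asymp(m/m_k^*)^{1/2}$. If this tends to zero, (3) gives the centered normal limit. Otherwise, along a subsequence, the normalized error has a normal limit with negative mean or tends to $-\infty$. ∎

**Proof of Theorem 2.** Chernoff's bound gives $P(n_j<k/2)\le e^{-k/8}$. Given $n_j$, the excesses of cluster $j$ are i.i.d. By a union bound, $n_j\ge k/2$ and the conclusions of Lemma 4 hold for all $j$, with probability at least $1-CJe^{-ckr^2}$. This uses only the law of each cluster separately. The rest of the proof is deterministic.

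On an edge within a block, $|\tilde\gamma_j-\tilde\gamma_l|\le2C_1r\le a_0\lambda$, so $v_{j,l}\ge1/2$. On any other edge, $|\tilde\gamma_j-\tilde\gamma_l|\ge\delta-2C_1r\ge a_1\lambda$, so $v_{j,l}=0$. After minimization over the scales, $\ell_F$ is therefore a constant plus the sum over blocks of
$$\mathcal L(\boldsymbol t)=\sum_{j\in\mathcal B}n_jD_j(t_j)+\mu\sum_{(j,l)\in E,\ j,l\in\mathcal B}v_{j,l}|t_j-t_l|.$$

Fix a block, and note that $\gamma^+$ is common to its clusters. We show that every nonconstant $\boldsymbol t$ has strictly larger loss than some constant vector. We may assume that
$$\mathcal L(\boldsymbol t)\le\mathcal L(\gamma^+\boldsymbol1)\le Cr^2n_{\mathcal B}.\tag{A15}$$
Replacing each $t_j$ by $\min(t_j,\gamma^+)$ does not increase the penalty. By Lemma 4(b), it strictly decreases $\mathcal L$ if it changes $\boldsymbol t$. So it remains to treat nonconstant vectors that satisfy (A15) and have $t_{\max}\le\gamma^+$.

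Some coordinates may lie outside their convexity intervals. By Lemma 4(a) and (A15), their total weight is small:
$$\sum_{j:\,t_j\notin\mathcal T_j}n_j\le Cr^2n_{\mathcal B}<n_{\mathcal B}.\tag{A16}$$
In particular, some $t_j$ lies in $\mathcal T_j$, so $t_{\max}\ge\gamma_*-R_0>-1$.

Now raise all coordinates to $t_{\max}$. Use Lemma 4(c) when $t_j\in\mathcal T_j$, and Lemma 1(b) together with (A16) otherwise. This gives
$$\sum_{j\in\mathcal B}n_j\{D_j(t_{\max})-D_j(t_j)\}\le C(r+r^2)\,n_{\mathcal B}\,(t_{\max}-t_{\min}).$$
For each $x\in(t_{\min},t_{\max})$, at least $e(\mathcal B)$ edges join $\{j:t_j>x\}$ to its complement in $\mathcal B$. Integrating over $x$ shows that the penalty at $\boldsymbol t$ is at least $\mu e(\mathcal B)(t_{\max}-t_{\min})/2$. If the constant in (4) is large enough, then $\mathcal L(t_{\max}\boldsymbol1)<\mathcal L(\boldsymbol t)$.

Thus the minimizers of $\mathcal L$ are exactly the constant vectors minimizing $\sum_{j\in\mathcal B}n_jD_j$. By (A6) and the remark after it, they exist, are finite in number, and are within $Cr$ of the true shape. The shapes determine the scales uniquely. This proves (i), and (ii) follows on enlarging the constant in (4).

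Finally, (A16) also holds at any minimizer. If $r^2n_{\mathcal B}\le ck$, then $Cr^2n_{\mathcal B}<k/2\le\min_jn_j$. Hence every minimizer lies in $\bigcap_{j\in\mathcal B}\mathcal T_j$, where the pooled loss is strictly convex. This proves (iii). ∎

**Proof of Proposition 1.** Write $\eta=\eta(t)$, $R(x)=\{U(te^x)-U(t)\}/a(t)$ and $d_i=a(te^i)/a(t)$. Given $X>w$, the variable $X$ has the law of $U(te^W)$. Since $U(t)\le w<U(te^x)$ for all $x>0$, the normalized excess has the law of $Q(W)$ with $0\le R-Q\le\eta$.

For integers $i\ge0$ and $s\in[0,2]$,
$$R(i+s)-R(i)=d_i\{q_\gamma(s)+O(\eta)\}.$$
Computing $R(i+2)-R(i+1)$ in two ways gives $d_{i+1}/d_i=e^{\gamma+O(\eta)}$. Summing the increments gives, for $x\ge1$,
$$e^{-C\eta}q_{\gamma-C\eta}(x)\le Q(x)\le e^{C\eta}q_{\gamma+C\eta}(x).$$
On this range $\partial_\gamma\log q_\gamma(x)\ge c$, so the factors $e^{\pm C\eta}$ can be removed by enlarging $C$. For $x<1$ we have $|Q(x)-q_\gamma(x)|\le2\eta$, and $q_\gamma'$ is bounded below on $[0,2]$. Hence $Q$ satisfies (A13) with $\varepsilon=C\eta$, and inversion gives (2). ∎

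**Proof of Proposition 2.** Fix a nonzero $\gamma_0\in(\gamma_*,\gamma^*)$. In the null model, each observation exceeds its threshold with probability $k/n$, and all excesses are $GP(\gamma_0,1)$. Alternative $j$ changes only the excess law of cluster $j$, to one with shape $\gamma_0+\delta$. This changes the blocks, because $j$ is not isolated. It suffices to find a mixture of alternatives within total variation distance $1/2$ of the null model.

If $\delta\le\varepsilon$, use the excess $\int_0^W\exp\{\gamma_0s+\delta(s-x_0)_+\}\,ds$. Its far tail is exactly GPD with shape $\gamma_0+\delta$. It lies between $q_{\gamma_0}(W)$ and $q_{\gamma_0+\delta}(W)$, so it satisfies (C2). The total variation distance is at most $ne^{-x_0}$, and $x_0$ is arbitrary.

Otherwise $\delta\le2c\sqrt{(\log J)/k}$. Use the excess $q_{\gamma_0}((1+\delta/\gamma_0)W)$, which is GPD with shape $\gamma_0+\delta$. Its $\chi^2$-divergence from the null excess law is that between two exponential laws, and is at most $C\delta^2$. By independence, the uniform mixture over $j$ has $\chi^2$-divergence at most $(e^{Ck\delta^2}-1)/J$, which is at most $1$ for small $c$. Its total variation distance is therefore at most $1/2$. ∎

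## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, L., Oesting, M. and Zhou, C. (2025). Clustering tails in high dimension. arXiv:2506.19414.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Dombry, C., Padoan, S. A. and Rizzelli, S. (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720 (version of 2025).

Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. *Ann. Appl. Probab.* 14, 1179–1201.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42, 819–849.

Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proc. Roy. Soc. A* 144, 285–307.

Geng, H., Peng, L., Zou, C. and Cui, X. (2026). Efficient federated estimation and inference for high-dimensional tail index regression. arXiv:2606.03154.

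Giles, D. E., Feng, H. and Godwin, R. T. (2016). Bias-corrected maximum likelihood estimation of the parameters of the generalized Pareto distribution. *Comm. Statist. Theory Methods* 45, 2465–2483.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72, 1295–1319.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

McCullagh, P. and Tibshirani, R. (1990). A simple method for the adjustment of profile likelihoods. *J. Roy. Statist. Soc. B* 52, 325–344.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 391–421.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

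Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

Yoshida, T., Momoki, K. and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

Zhou, C. (2009). Existence and consistency of the maximum likelihood estimator for the extreme value index. *J. Multivariate Anal.* 100, 794–815.

Zhou, C. (2010). The extent of the maximum likelihood estimator for the extreme value index. *J. Multivariate Anal.* 101, 971–983.
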